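\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the condition number bound for an adaptive Schwarz preconditioner for a $P_1$ discontinuous Galerkin multiscale problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the condition number bound of Eikeland, Marcinkowski, and Rahman for their two-level additive Schwarz preconditioner for the symmetric interior penalty method. The setting is theirs: a quasi-uniform planar mesh, a sufficiently large penalty parameter, and a coarse space enriched with eigenfunctions on disjoint patches that cover the subdomain interfaces. The proof rests on one observation. Once the patch modes left out of the coarse space are subtracted from a function, the remainder is an orthogonal sum of coarse and local functions. No separate stability estimates for a coarse interpolant and for the local components are then needed.
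\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the preconditioner of Eikeland, Marcinkowski, and Rahman \cite{EMR} for the symmetric interior penalty Galerkin (SIPG) discretization of a diffusion problem whose coefficient has arbitrary contrast. It combines solves on nonoverlapping subdomains with a multiscale coarse space, to which the first $M$ eigenfunctions of a thin patch around each interface $\Gamma_{kl}$ are added. For quasi-uniform meshes, a sufficiently large penalty parameter, and disjoint patches covering the interfaces, their main theorem \cite[Theorem~3]{EMR} bounds the condition number by a constant times $1+\max 1/\lambda^{kl}_{M+1}$. Here $\lambda^{kl}_{M+1}$ is the first eigenvalue left out, and the constant depends on neither the mesh size nor the coefficient. Our objective is a simpler proof of this theorem.

Coarse spaces built from local eigenproblems are an established remedy for high contrast, cf.\ e.g.\ \cite{GE,GenEO}. The construction of \cite{EMR} extends that of Gander, Loneland, and Rahman \cite{GLR} for conforming elements. Related methods, in which interface functions are measured by the energy of their extension by zero, are found in \cite{AGDSW,YDS}. Spectral coarse spaces for interior penalty methods are also analyzed in \cite{BSSS,FLS}, but for other preconditioners.

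The only proof of the theorem known to us is that of \cite{EMR}. It introduces two interpolation operators and estimates the energy of discrete harmonic functions. It then proves that the coarse interpolant is stable, and bounds the local components by separating their volume, boundary, and interface terms. This takes seven intermediate statements, together with a coloring argument, the abstract Schwarz theorem, and a quoted coercivity result.

We instead write $u=y+z$, where $z$ consists of the patch modes of $u$ that were left out, extended by zero. The function $y$ is an orthogonal sum of coarse and local functions, so Pythagoras' theorem handles all its components at once. The function $z$ is controlled in a weighted $L^2$ norm, whose square is additive over the subdomains. Two lemmas suffice, and the first includes a proof of coercivity.

The ingredients are not new. The orthogonality of interior and discrete harmonic functions is classical, and so is the Cauchy--Schwarz argument of Lions that we use, cf.\ \cite{Lions,TW}. The bound for $z$ is the usual spectral estimate, cf.\ \cite{GE,GenEO,EMR}, which in algebraic multigrid gives the weak approximation property, cf.\ \cite{XZ}. The closest earlier argument is \cite[Lemma~4.1]{GLR}. There the conforming counterpart of $y$ serves as a comparison function for the coarse component, and the local components are estimated afterwards. Our contribution is to decompose $y$ itself, which replaces both estimates by an identity.

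Section~\ref{sec:discrete} describes the discretization. Section~\ref{sec:asm} recalls the preconditioner and states the theorem, and section~\ref{sec:proof} contains the proof.

We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the penalty parameter and the regularity of the mesh. In particular, $C$ is independent of the mesh size, the coefficient, the subdomains, and the number of eigenfunctions used.

\section{Discrete problem}\label{sec:discrete}
The model problem is $-\nabla\cdot(\alpha\nabla u^*)=f$ in a polygon $\Omega\subset\mathbb R^2$, with $u^*=0$ on $\partial\Omega$. Let $\mathcal T_h$ be a quasi-uniform triangulation: every triangle has diameter at most $h$ and contains a disc of radius comparable to $h$. The coefficient $\alpha$ equals a constant $\alpha_\tau>0$ on each triangle $\tau$. Let $V^h$ be the space of discontinuous piecewise linear functions, and let $v_\tau$ denote the restriction of $v\in V^h$ to $\tau$.

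Let $\mathcal E_h$ be the set of edges and $h_e$ the length of an edge $e$. If $e$ is shared by triangles $\tau_\pm$ with outer unit normals $n_\pm$, put
\[
 [v]=v_+n_++v_-n_-,\qquad
 \{q\}=\frac{\alpha_-q_++\alpha_+q_-}{\alpha_++\alpha_-},\qquad
 \alpha_e=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-}\le 2\alpha_\pm .
\]
If $e\subset\partial\tau\cap\partial\Omega$, put $[v]=v_\tau n$, $\{q\}=q_\tau$, and $\alpha_e=\alpha_\tau$. In both cases let $S_h=\alpha_e/h_e$ on $e$. With $(\cdot,\cdot)_{\mathcal T_h}$ and $(\cdot,\cdot)_{\mathcal E_h}$ denoting the sums of the $L^2$ products over the triangles and the edges, define
\begin{align*}
 a(u,v)&=(\alpha\nabla u,\nabla v)_{\mathcal T_h}
   -(\{\alpha\nabla u\},[v])_{\mathcal E_h}
   -(\{\alpha\nabla v\},[u])_{\mathcal E_h}
   +\gamma(S_h[u],[v])_{\mathcal E_h},\\
 \hat a(u,v)&=(\alpha\nabla u,\nabla v)_{\mathcal T_h}+(S_h[u],[v])_{\mathcal E_h},\\
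 b(u,v)&=h^{-2}(\alpha u,v)_{\mathcal T_h}.
\end{align*}
The SIPG solution $u_h^*\in V^h$ satisfies $a(u_h^*,v)=(f,v)_{\mathcal T_h}$ for all $v\in V^h$.

Fix a mesh regularity constant $\sigma$ with $\sum_{e\subset\partial\tau}h_e^2\le\sigma|\tau|$ for all $\tau$. We assume that the penalty parameter satisfies $\gamma>\sigma$. The following standard lemma, cf.\ \cite{CYZ} and \cite[Lemmas~1 and~4]{EMR}, is the only finite element estimate we need.

\begin{lemma}\label{lem:fe}
There are constants $c_0,c_1,c_2>0$, depending only on $\gamma$ and the regularity of the mesh, such that
\begin{equation}\label{eq:fe}
 c_0\,\hat a(v,v)\le a(v,v)\le c_1\,\hat a(v,v)\le c_2\,b(v,v)\qquad\forall v\in V^h .
\end{equation}
\end{lemma}

\begin{proof}
Let $G^2=(\alpha\nabla v,\nabla v)_{\mathcal T_h}$ and $J^2=(S_h[v],[v])_{\mathcal E_h}$. On an interior edge we have $\{\alpha\nabla v\}=\frac12\alpha_e(\nabla v_++\nabla v_-)$ and $\alpha_e\le2\alpha_\pm$, so
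\[
 \int_e S_h^{-1}|\{\alpha\nabla v\}|^2\,ds\le h_e^2\sum_{\tau:\,e\subset\partial\tau}\alpha_\tau|\nabla v_\tau|^2 .
\]
On a boundary edge this is an equality. The right-hand sides add up to at most $\sigma G^2$. By the Cauchy--Schwarz inequality,
\[
 |a(v,v)-G^2-\gamma J^2|\le 2\sqrt\sigma\,GJ\le\sqrt{\sigma/\gamma}\,(G^2+\gamma J^2),
\]
which gives the first two inequalities because $\gamma>\sigma$. Using $\alpha_e\le2\alpha_\pm$ again,
\[
 \hat a(v,v)\le\sum_\tau\alpha_\tau\Big(\|\nabla v_\tau\|_{L^2(\tau)}^2
   +4\sum_{e\subset\partial\tau}h_e^{-1}\|v_\tau\|_{L^2(e)}^2\Big).
\]
By scaling to a reference triangle, the bracket is $\lesssim h^{-2}\|v_\tau\|^2_{L^2(\tau)}$. This gives the third inequality.
\end{proof}

From now on, $\|v\|=a(v,v)^{1/2}$. The condition $\gamma>\sigma$ is used only to obtain \eqref{eq:fe}, so everything below also holds for any smaller $\gamma$ for which $a$ and $\hat a$ are uniformly equivalent.

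\section{Additive Schwarz method}\label{sec:asm}
We recall the method of \cite{EMR}. The domain is divided into nonoverlapping subdomains $\Omega_1,\dots,\Omega_N$, each made up of triangles of $\mathcal T_h$. Let $\Gamma$ be the union of the interfaces between them. The points where interfaces meet are the crosspoints, and $\Gamma_{kl}$ denotes the interface between $\Omega_k$ and $\Omega_l$ with the crosspoints removed. The patch $\Gamma_{kl}^\delta$ consists of the triangles with a vertex on $\Gamma_{kl}$. We assume that
\begin{equation}\label{eq:P}
 \text{no triangle lies in two patches, and every triangle with an edge on $\Gamma$ lies in one.}
 \tag{P}
\end{equation}
The first part is the standing assumption of \cite[Section~3]{EMR}. The second is automatic unless a single mesh edge on $\Gamma$ joins two crosspoints. It too is used in \cite{EMR}, where functions that vanish on the patches are taken to vanish on $\Gamma$.

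\subsection{Local spaces}
For $k=1,\dots,N$, the local space $V_k$ consists of the functions in $V^h$ that vanish outside $\Omega_k$. Let $V_{k,0}\subset V_k$ consist of those that also vanish on all patches. Let $\mathcal P_k$ be the $a$-orthogonal projection onto $V_{k,0}$, and let $\mathcal H=I-\sum_{k=1}^N\mathcal P_k$ be the discrete harmonic extension operator.

The form $a$ couples two triangles only if they share an edge. By \eqref{eq:P}, the spaces $V_{k,0}$ are therefore mutually $a$-orthogonal, and $\mathcal H$ is the $a$-orthogonal projection onto the complement of their sum. Thus, for every $y\in V^h$, we have $\mathcal Hy=y$ on the patches, and
\begin{equation}\label{eq:pyth}
 y=\mathcal Hy+\sum_{k=1}^N\mathcal P_ky,\qquad
 \|y\|^2=\|\mathcal Hy\|^2+\sum_{k=1}^N\|\mathcal P_ky\|^2 .
\end{equation}

\subsection{Coarse space}
For $u,v\in V^h$ let
\[
 a_{kl}(u,v)=\sum_{\tau\subset\Gamma_{kl}^\delta}\int_\tau\alpha\nabla u\cdot\nabla v\,dx
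   +\sum_e\int_eS_h[u]\cdot[v]\,ds,
\]
where $e$ runs over the edges shared by two triangles of the patch and the edges of the patch on $\partial\Omega$. This form is positive semidefinite and depends only on the values of $u$ and $v$ on the patch. Since the patches are disjoint, no term of $\hat a$ occurs in two of these forms, and so
\begin{equation}\label{eq:sum}
 \sum_{\Gamma_{kl}}a_{kl}(u,u)\le\hat a(u,u).
\end{equation}

Let $V_v(\Gamma_{kl}^\delta)$ consist of the functions in $V^h$ that vanish outside the patch and whose nodal values at the crosspoints are all zero. It has a $b$-orthonormal basis of eigenfunctions $\psi_1^{kl},\dots,\psi_{N_{kl}}^{kl}$,
\begin{equation}\label{eq:eig}
 a_{kl}(\psi_j^{kl},v)=\lambda_j^{kl}\,b(\psi_j^{kl},v)\quad\forall v\in V_v(\Gamma_{kl}^\delta),
 \qquad 0\le\lambda_1^{kl}\le\dots\le\lambda_{N_{kl}}^{kl}.
\end{equation}
If the patch is connected through edges and touches a crosspoint, as in \cite{EMR}, then $\lambda_1^{kl}>0$, because a function of zero energy is constant on the patch and hence zero.

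For each interface choose an integer $M=M(\Gamma_{kl})$ with $0\le M\le N_{kl}$. The multiscale space and the coarse space are
\begin{align*}
 V_{ms}&=\big\{v\in\mathcal HV^h:\ a_{kl}(v,w)=0\ \text{ for all $\Gamma_{kl}$ and all }w\in V_v(\Gamma_{kl}^\delta)\big\},\\
 V_0&=V_{ms}+\sum_{\Gamma_{kl}}\operatorname{span}\big\{\mathcal H\psi_j^{kl}:\ j\le M\big\}.
\end{align*}

\subsection{Preconditioned system}
For $k=0,\dots,N$, let $T_k$ be the $a$-orthogonal projection onto $V_k$, and let $T=\sum_{k=0}^NT_k$. The preconditioned system is $Tu_h^*=g$, where $g=\sum_kT_ku_h^*$ can be computed from $f$. Note that $a(T_ku,u)=\|T_ku\|^2$.

\subsection{Condition number}
Put
\[
 \Lambda=\max_{\Gamma_{kl}}\frac1{\lambda_{M+1}^{kl}},
\]
where a patch with $M=N_{kl}$ contributes zero. We may suppose that $\Lambda<\infty$, since the lower bound below is otherwise trivial and the upper bound does not involve $\Lambda$. The following is \cite[Theorem~3]{EMR}, with the constants made explicit.

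\begin{theorem}\label{thm:main}
Let the mesh and the penalty parameter be as in section~\ref{sec:discrete}, and let the patches satisfy \eqref{eq:P}. Then, for all $u\in V^h$,
\[
 \Big(1+2\sqrt{c_2\Lambda/c_0}\Big)^{-2}a(u,u)\le a(Tu,u)\le\Big(1+\frac{2c_1}{c_0}\Big)a(u,u).
\]
In particular,
\[
 \Big(1+\max_{\Gamma_{kl}}\frac1{\lambda_{M+1}^{kl}}\Big)^{-1}a(u,u)\lesssim a(Tu,u)\lesssim a(u,u).
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We first remove from $u$ the modes that the coarse space omits.

\begin{lemma}\label{lem:z}
For every $u\in V^h$ there is $z\in V^h$ with $\mathcal H(u-z)\in V_0$ and $b(z,z)\le\Lambda\,\hat a(u,u)$.
\end{lemma}

\begin{proof}
On each patch, let $\sum_jt_j^{kl}\psi_j^{kl}$ be the $a_{kl}$-orthogonal projection of $u$ onto $V_v(\Gamma_{kl}^\delta)$, that is, $\lambda_j^{kl}t_j^{kl}=a_{kl}(u,\psi_j^{kl})$. (If $\lambda_j^{kl}=0$, the right-hand side vanishes by the Cauchy--Schwarz inequality, and we take $t_j^{kl}=0$.) Set
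\[
 p=\sum_{\Gamma_{kl}}\sum_{j\le M}t_j^{kl}\psi_j^{kl},\qquad
 z=\sum_{\Gamma_{kl}}\sum_{j>M}t_j^{kl}\psi_j^{kl}.
\]
As the patches are disjoint, $u-p-z$ is $a_{kl}$-orthogonal to $V_v(\Gamma_{kl}^\delta)$ for every interface. The operator $\mathcal H$ does not change values on the patches, so $\mathcal H(u-p-z)\in V_{ms}$. Adding $\mathcal Hp\in V_0$ gives $\mathcal H(u-z)\in V_0$. Finally, $b$-orthonormality, Bessel's inequality for $a_{kl}$, and \eqref{eq:sum} give
\[
 b(z,z)=\sum_{\Gamma_{kl}}\sum_{j>M}(t_j^{kl})^2
 \le\Lambda\sum_{\Gamma_{kl}}\sum_j\lambda_j^{kl}(t_j^{kl})^2
 \le\Lambda\sum_{\Gamma_{kl}}a_{kl}(u,u)\le\Lambda\,\hat a(u,u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
If $v=\sum_{k=0}^Nv_k$ with $v_k\in V_k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 a(u,v)=\sum_{k=0}^Na(T_ku,v_k)\le a(Tu,u)^{1/2}\Big(\sum_{k=0}^N\|v_k\|^2\Big)^{1/2}.
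\end{equation}
Take $z$ from Lemma~\ref{lem:z}, and put $y=u-z$ and $K=\sqrt{c_2\Lambda/c_0}$.

Write $z=\sum_{k=1}^Nz_k$, where $z_k\in V_k$ is the restriction of $z$ to $\Omega_k$. Since $\sum_kb(z_k,z_k)=b(z,z)$, it follows from \eqref{eq:fe} that both $\sum_k\|z_k\|^2$ and $\|z\|^2$ are at most $c_2\,b(z,z)\le K^2\|u\|^2$. So for $v=z$ the last factor in \eqref{eq:cs} is at most $K\|u\|$.

For $v=y$ we can use the decomposition \eqref{eq:pyth}, because $\mathcal Hy\in V_0$ and $\mathcal P_ky\in V_k$. The last factor in \eqref{eq:cs} then equals $\|y\|$, which is at most $(1+K)\|u\|$. Adding the two estimates,
\[
 \|u\|^2=a(u,y)+a(u,z)\le(1+2K)\,\|u\|\,a(Tu,u)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $w=\sum_{k=1}^NT_ku$. Each triangle or edge term of $\hat a$ is positive semidefinite and involves at most two of the summands of $w$. Hence, by \eqref{eq:fe},
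\[
 \|w\|^2\le2c_1\sum_{k=1}^N\hat a(T_ku,T_ku)
 \le\frac{2c_1}{c_0}\sum_{k=1}^N\|T_ku\|^2
 =\frac{2c_1}{c_0}\,a(w,u)\le\frac{2c_1}{c_0}\,\|w\|\,\|u\|.
\]
Therefore $a(Tu,u)\le(\|T_0u\|+\|w\|)\,\|u\|\le(1+2c_1/c_0)\,\|u\|^2$.
\end{proof}

\begin{remark}
The function $\mathcal Hy$ is the coarse interpolant $I_0u$ of \cite{EMR}, and $\mathcal P_ky+z_k$ is their $k$th local component. The simplification comes from keeping $\mathcal P_ky$ and $z_k$ apart. The identity \eqref{eq:pyth} and the additivity of $b$ then take the place of Corollary~5 and Lemmas~8--10 of that paper.
\end{remark}

\begin{remark}
The variant with inexact solvers, cf.\ \cite[Remark~3.2]{EMR}, is also covered. Define $\hat T_ku\in V_k$ by $\hat a(\hat T_ku,v)=a(u,v)$ for all $v\in V_k$, and let $\hat T=\sum_{k=0}^N\hat T_k$. Then $a(\hat T_ku,u)$ is the supremum of $a(u,v)^2/\hat a(v,v)$ over the nonzero $v\in V_k$, and $a(T_ku,u)$ is the same supremum with $a(v,v)$ in the denominator. So $c_0\,a(Tu,u)\le a(\hat Tu,u)\le c_1\,a(Tu,u)$ by \eqref{eq:fe}.
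\end{remark}

\begin{remark}
The proof uses no property of the patches other than \eqref{eq:P}. If patches overlap near a crosspoint, one can assign each shared triangle to just one of them, and Theorem~\ref{thm:main} holds for the method built on the trimmed patches. A different modification for this case is sketched in \cite[Remark~3.1]{EMR}. It lies outside the disjointness assumption of that paper, and we do not analyze it.
\end{remark}

\end{document}
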